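# Learning with Truncated Convex Losses: Minimax Rates in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating a convex loss makes it robust to large noise. It also removes the convexity on which dimension-free learning guarantees rest. We determine the statistical cost of this change. For every concave truncation function, dimension $d$ and sample size $n$, we find the minimax excess risk over convex Lipschitz base losses, up to logarithmic factors. For a smooth truncation the rate is $n^{-1/2}$, as in convex learning. For hard truncation it is $\min\{d^{1/4}n^{-1/2},n^{-1/3}\}$, which is also the minimax rate for all quasi-convex Lipschitz losses. The main tool is a reduction that uses $O(\log n)$ passes of stochastic gradient descent (SGD). It converts any model, however overfitted, into one whose population risk is at most the training loss of the original plus a dimension-free remainder. For smooth truncations, given access to empirical minimizers, we also find an $\epsilon$-stationary point of the population risk from $\widetilde O(\epsilon^{-2})$ examples in any dimension.

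## 1 Introduction

Many learning problems take the following form. An example $z$ is drawn from an unknown distribution, and a model $w\in\mathcal W\subseteq\mathbb R^d$ incurs a loss $\ell(w;z)\ge0$. From $n$ independent examples we must find a model with small expected loss. If $\ell$ is convex and $G$-Lipschitz in $w$, and $\mathcal W$ has radius $R$, then SGD has excess risk $O(GR/\sqrt n)$ in every dimension. This guarantee does not come from uniform convergence. Indeed, empirical risk minimization (ERM) can fail on the same problems (Shalev-Shwartz et al., 2009; Feldman, 2016).

A convex loss gives large influence to abnormal examples. Xu et al. (2018) therefore study the truncated loss
$$f(w;z)=\phi(\ell(w;z)),\tag{1}$$
where $\phi$ is increasing and concave, such as $\phi(x)=\alpha\log(1+x/\alpha)$. They analyze ERM by uniform convergence, which for a general convex $\ell$ gives order $\sqrt{d/n}$. They also show that SGD approaches an $\epsilon$-stationary point in $O(\epsilon^{-4})$ steps.

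The expectation of (1) can have exponentially many local minima, so the usual guarantees for SGD and for regularized ERM no longer apply. Three basic questions remain: (i) can truncated losses be learned at all when $d\gg n$; (ii) how does the optimal rate depend on $\phi$; (iii) how many examples are needed for a small statistical error or a small gradient? Our contributions are as follows.

- We give a guided form of SGD that turns the training loss of an arbitrary model into a bound on the population risk of a new model (Theorem 1). Thus every truncated convex Lipschitz loss is learnable at a dimension-free rate, and learning reduces to empirical optimization.
- We bound the excess risk of ERM itself (Theorem 2). For smooth truncations the bound is $\widetilde O(1/\sqrt n+d/n)$, and both terms are necessary.
- We characterize the minimax excess risk for every concave $\phi$, every $d$ and every $n$, up to logarithmic factors (Theorem 3). Smooth truncation keeps the convex rate, whereas hard truncation provably loses it.
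- For smooth truncations we construct a single estimator with excess risk, stationarity and (under quadratic growth) statistical error all of order $\widetilde O(1/\sqrt n)$, in every dimension (Theorem 4).

The reduction in Theorem 1 is efficient. The other upper bounds use global empirical minimizers, so they concern the number of examples and make no claim of polynomial running time.

## 2 Related Work

Most theory for non-convex robust losses concerns linear models. Loh (2017) and Mei et al. (2018) bound the error of stationary points under assumptions on the design and the noise. When the loss depends on $w$ only through $\langle w,x\rangle$, contraction inequalities give dimension-free uniform convergence of values and, under smoothness, of gradients (Foster et al., 2018). Davis and Drusvyatskiy (2018a) treat weakly convex losses. Their rates are dimension-free for generalized linear models and depend on $d$ in general. To our knowledge, no dimension-free excess risk bound was known for (1) with a general convex $\ell$.

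Without truncation, Feldman (2016) showed that ERM can need a sample size linear in $d$. Carmon et al. (2024) proved that $\widetilde O(d/\epsilon+1/\epsilon^2)$ examples suffice for every ERM. Theorem 2 contains this as the case $\phi(x)=x$, up to logarithms. We use their idea of controlling the non-negative remainder of a linearization through its mean. Our lower bound uses Feldman's loss as one of three components. Work on stochastic quasi-convex optimization, such as Hazan et al. (2015), assumes a form of quasi-convexity for averaged losses. We assume it only for each example, and it is not preserved by averaging.

For population stationarity, the known dimension-free sample bounds are $O(\epsilon^{-4})$ for weakly convex losses (Davis and Drusvyatskiy, 2018b) and $O(\epsilon^{-3})$ for smooth losses (Fang et al., 2018). Arjevani et al. (2019) prove lower bounds of orders $\epsilon^{-4}$ and $\epsilon^{-3}$ for gradient queries on general non-convex objectives. The order $\widetilde O(\epsilon^{-2})$ was known for convex losses (Allen-Zhu, 2018; Foster et al., 2019) and for generalized linear models (Arora et al., 2023). The recentering in Theorem 4 is inspired by those convex methods and by the variational principle of Ekeland (1974).

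The proof of Theorem 1 builds on several classical tools:

- covering linear classes by perceptron updates (Zhang, 2002);
- enumerating the mistake rounds of an online algorithm (Ben-David et al., 2009);
- sequential chaining (Rakhlin et al., 2015);
- online-to-batch conversion (Cesa-Bianchi et al., 2004).

Standard chaining needs small two-sided covers, and our class has none that are independent of $d$. We show instead that a pass of SGD either tracks the losses of a given model in mean square, or outperforms it by enough to pay for the difference.

## 3 Non-convex Learning with Truncated Convex Losses

### 3.1 Preliminaries and Notations

Norms are Euclidean, $x_+=\max\{x,0\}$, and $C,c>0$ denote universal constants. All functions and selections are assumed measurable.

**Assumption 1.** The set $\mathcal W\subseteq\mathbb R^d$ is closed and convex and contains a known point $w_0$. Each $\ell(\cdot;z)$ is non-negative and convex on $\mathcal W$, and has subgradients $g(w;z)$ with $\|g(w;z)\|\le G$.

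Given independent examples $z_1,\dots,z_n$, write $f_t=f(\cdot;z_t)$ and
$$P(w)=\mathrm E[f(w;z)-f(w_0;z)],\qquad P_n(w)=\frac1n\sum_{t=1}^n[f_t(w)-f_t(w_0)].$$
Subtracting the loss at $w_0$ does not change the excess risk $P(w)-\inf_{\mathcal W}P$. It lets us make no moment assumption on $\ell$, so outputs may be arbitrarily heavy-tailed.

**Definition 1.** A *link* is a non-decreasing, 1-Lipschitz, non-zero function $\phi:\mathbb R_+\to\mathbb R_+$ with $\phi(0)=0$. A *truncation function* is a concave link. The moduli of continuity and of non-convexity of a link are
$$\omega_1(\delta)=\sup_{x\ge0}\,[\phi(x+\delta)-\phi(x)],$$
$$\omega_2(\delta)=\sup_{0\le y\le y'\le y+2\delta}\ \sup_{p\in[0,1]}\big[\phi(py+(1-p)y')-p\phi(y)-(1-p)\phi(y')\big].$$

Thus $\omega_2(\delta)$ is the greatest height of $\phi$ above a chord of width at most $2\delta$. For a truncation function, $\omega_1=\phi$. The definition includes all truncation functions of Xu et al. (2018).

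In Sections 3.2 and 3.3, $\mathcal W$ lies in the ball of radius $R$ about $w_0$. Each $f(\cdot;z)$ then varies over $\mathcal W$ by at most
$$B=\omega_1(2GR).$$
For an integer $k\ge1$ and a confidence parameter $\Lambda\geq 1$, define
$$s_k=\frac{GR}{\sqrt k},\qquad V_k=\omega_1(s_k)^2+B\,\omega_2(s_k),\qquad \Gamma_k=\sqrt{\frac{kV_k\Lambda}{n}}+\frac{Bk\Lambda}{n}.\tag{2}$$

**Example 1 (smooth truncation).** If $\phi'$ is $\beta$-Lipschitz, then $\omega_2(\delta)\le\beta\delta^2/2$. Hence
$$kV_k\le\kappa G^2R^2,\qquad\text{where }\kappa=1+\beta B.$$
For $\phi(x)=\alpha\log(1+x/\alpha)$ we have $\kappa=1+\log(1+2GR/\alpha)$. The other two examples of Xu et al. (2018) also have $\kappa=O(\log(2+GR/\alpha))$.

**Example 2 (truncated square loss).** The function $\phi(x)=\sqrt\alpha\log(1+x^2/\alpha)$ is a smooth, non-concave link with $\kappa=O(\log(2+GR/\sqrt\alpha))$. Composed with an absolute residual, it gives the Cauchy loss.

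**Example 3 (hard truncation).** For $\phi(x)=\min\{x,\alpha\}$ and $\delta\le\alpha$, we have $\omega_1(\delta)=\delta$ and $\omega_2(\delta)=\delta/2$.

### 3.2 Turning Training Loss into Risk by Guided SGD

The algorithm receives the sample and a *guide* $u\in\mathcal W$, which may depend on the sample in any way. We describe it in units where $G=R=1$. These are obtained by replacing $w$, $\ell$ and $\phi$ with $w/R$, $\ell/(GR)$ and $\phi(GR\,\cdot)/(GR)$.

For $x\ge0$, let $I=[(x-\delta)_+,(x-\delta)_++2\delta]$. Let $a_\delta(x)$ be the right derivative at $x$ of the convex envelope of $\phi$ on $I$. For a truncation function this is just the slope of the chord over $I$. Given $k$ and $\Lambda$, set
$$J=\lceil\log_4k\rceil,\qquad L=2^{J+1}\omega_1(2^{-J}),\qquad E=3\omega_2(2^{-J})+100L\sqrt{\frac\Lambda n}+10^4\,\frac{4^JB\Lambda}{n}.\tag{3}$$

**Guided SGD.** For each $j=0,\dots,J$, let $\delta_j=2^{-j}$ and $\eta_j=4^{j-J}/(nE)$. Start from $w_1^j=w_0$, and for $t=1,\dots,n$ do the following.

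1. Compute $g_t=g(w_t^j;z_t)$ and $e_t=\langle g_t,w_t^j-u\rangle$.
2. Set the *hint* $h_t=0$ if $|e_t|\le\delta_j$, and $h_t=\operatorname{sign}(e_t)$ otherwise.
3. With $\Pi_{\mathcal W}$ denoting projection onto $\mathcal W$, update
$$w_{t+1}^j=\begin{cases}\Pi_{\mathcal W}\big(w_t^j-\eta_j\,a_{\delta_j}(\ell(w_t^j;z_t))\,g_t\big),&h_t=0,\\ \Pi_{\mathcal W}\big(w_t^j-\delta_jh_tg_t\big),&h_t\ne0.\end{cases}$$

Return the iterates $w_1,\dots,w_n$ of the pass with the smallest value of $\sum_tf_t(w_t^j)$.

Each round is either an SGD step or a perceptron step. A pass depends on the guide only through its hints.

**Theorem 1.** *Let Assumption 1 hold and let $\phi$ be any link. Let $k\ge1$, $\zeta\in(0,1)$ and $\Lambda\ge\log(16nk/\zeta)$. With probability at least $1-\zeta$, simultaneously for all guides $u\in\mathcal W$, the output of Guided SGD satisfies*
$$\frac1n\sum_{t=1}^nP(w_t)\le P_n(u)+C\big(\omega_2(s_k)+\Gamma_k\log(2k)\big).$$

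**Remark.** The dimension does not appear, and $u$ need not be optimal in any sense. For example, it may be a point at which multi-pass SGD got stuck. The risk of $u$ itself can exceed its training loss by order $B$.

**Corollary 1.** *Run Guided SGD with a minimizer of $P_n$ as the guide. Let $\widehat w$ be the returned iterate with the smallest loss on $n$ further examples. With probability at least $1-3\zeta$,*
$$P(\widehat w)-\min_{\mathcal W}P\le C\big(\omega_2(s_k)+\Gamma_k\log(2k)\big).$$
*If $\phi'$ is $\beta$-Lipschitz, a suitable choice of $k$ and $\Lambda$ gives*
$$P(\widehat w)-\min_{\mathcal W}P\le C\,GR\log(2n)\sqrt{\frac{\kappa\log(2n/\zeta)}{n}}.\tag{4}$$

For the truncation functions of Xu et al. (2018), (4) is the rate of convex learning up to logarithms, at every truncation level $\alpha$.

### 3.3 Excess Risk Bounds of ERM and the Minimax Rate

Guided SGD can also be used purely as a device for analyzing ERM.

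**Theorem 2.** *Let Assumption 1 hold, let $\phi$ be any link, and set $\Lambda=\log(32ndGR/(\zeta B))$. With probability at least $1-\zeta$, every minimizer $u$ of $P_n$ over $\mathcal W$ satisfies*
$$P(u)-\min_{\mathcal W}P\le C\,\Gamma_d\log(2d).$$

**Remark.** For a smooth link the bound is $\widetilde O(GR\sqrt{\kappa/n}+Bd/n)$. For every truncation function and $d\le n$, the term $Bd/n$ is necessary for ERM (Appendix E.3).

We now state the main result. Let $\mathfrak M_\phi(n,d)$ be the minimax expected excess risk when $\mathcal W$ is the ball of radius $R$ in $\mathbb R^d$. The infimum is over all randomized learners that use $n$ examples and return a point of $\mathcal W$. The supremum is over all losses and distributions satisfying Assumption 1. Define the *effective dimension*
$$k_*=\max\Big\{k\in\{1,\dots,d\}:\ \frac{Bk}{n}\le\omega_2(s_k)\Big\},$$
with $k_*=1$ if the set is empty.

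**Theorem 3.** *For every truncation function $\phi$ and all $G,R>0$, $d\ge1$ and $n\ge2$,*
$$c\sqrt{\frac{k_*V_{k_*}}{n}}\ \le\ \mathfrak M_\phi(n,d)\ \le\ C\sqrt{\frac{k_*V_{k_*}}{n}}\,\log^2\frac{4nGR}{B}.$$
*The upper bound holds for every link.*

For $G=R=1$ the theorem gives the following orders.

| $\phi(x)$ | $k_*$ | Minimax rate, up to logarithms |
|---|---|---|
| $x$ | $1$ | $n^{-1/2}$ |
| $\log(1+x)$ | $\min\{d,n^{1/2}\}$ | $n^{-1/2}$ |
| $\min\{x,1\}$ | $\min\{d,n^{2/3}\}$ | $\min\{d^{1/4}n^{-1/2},\,n^{-1/3}\}$ |

**Remark.** The lower bound explains the definition of $k_*$. Concavity at scale $s_k$ can create $e^{\Omega(k)}$ well-separated wells of depth $\omega_2(s_k)$. A learner can stay between the wells and pay their depth. Alternatively it can enter one, and risk a penalty of size $B$ that occurs with probability about $k/n$. Such a penalty is too rare to reveal which well is safe. The two costs balance at $k_*$.

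The loss (1) has convex sublevel sets. Among all Lipschitz losses with this property, hard truncation is the worst case.

**Corollary 2.** *Consider all losses $f(\cdot;z)$ that are quasi-convex and $G$-Lipschitz on $\mathbb R^d$. Their minimax excess risk on a ball of radius $R$ lies between $c\rho$ and $C\rho\log^2(2n)$, where*
$$\rho=GR\min\{d^{1/4}n^{-1/2},\ n^{-1/3}\}.$$

### 3.4 Statistical Error and Stationary Points

We now allow $\mathcal W$ to be unbounded. Let $R>0$ be a known number such that
$$R\ge\operatorname{diam}(\mathcal W)\qquad\text{or}\qquad R\ge\big(P(w_0)-\inf_{\mathcal W}P\big)\sqrt n/G,$$
and keep the notation $\kappa=1+\beta\omega_1(2GR)$. The next result replaces the radius in (4) by the distance between the comparator and the output.

**Theorem 4.** *Let Assumption 1 hold and let $\phi$ be a link with $\beta$-Lipschitz derivative. For every integer $K\ge1$ and $\zeta\in(0,1)$, there is an estimator $\widehat w$ based on $n$ examples such that, with probability at least $1-\zeta$,*
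$$P(\widehat w)\le P(u)+\lambda\big(\|u-\widehat w\|+\xi\big)\qquad\text{for all }u\in\mathcal W,\tag{5}$$
*where*
$$\xi=2^{-K}R,\qquad\lambda=C\,GK^{3/2}\log(2n)\sqrt{\frac{\kappa\log(2n/\zeta)}{n}}.$$

A logarithmic value of $K$ makes $\xi$ negligible. Inequality (5) has two direct consequences.

**Corollary 3.** *Suppose that (5) holds.*

*(a) Let $\mathcal W_*\neq\emptyset$ be the set of minimizers of $P$. Suppose that $P(w)-\min P\ge\mu\operatorname{dist}(w,\mathcal W_*)^q$ on $\mathcal W$, for some $\mu>0$ and $q>1$. Put $\bar r=\max\{\xi,(2\lambda/\mu)^{1/(q-1)}\}$. Then*
$$\operatorname{dist}(\widehat w,\mathcal W_*)\le\bar r,\qquad P(\widehat w)-\min P\le2\lambda\bar r.$$

*(b) Let $\mathcal W=\mathbb R^d$, $\mu>0$ and $\xi\le\lambda/\mu$. There is a point $\widetilde w$ with*
$$\|\widetilde w-\widehat w\|\le2\lambda/\mu,\qquad\operatorname{dist}(0,\partial P(\widetilde w))\le4\lambda,$$
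*where $\partial$ is the Fréchet subdifferential. If $P$ has a $\mu$-Lipschitz gradient, then $\|\nabla P(\widehat w)\|\le6\lambda$.*

**Remark.** For $q=2$, part (a) gives statistical error $\widetilde O(G\sqrt\kappa/(\mu\sqrt n))$ and excess risk $\widetilde O(\kappa G^2/(\mu n))$. The estimator uses neither $\mu$ nor $q$. Part (b) uses the same notion of stationarity as Proposition 2 of Xu et al. (2018), applied to the population risk. It needs $\widetilde O(\kappa G^2/\epsilon^2)$ examples, even for non-smooth $\ell$. For their truncation functions, the initial gap and the truncation level enter only through logarithms.

## 4 Conclusions

We have characterized the statistical cost of truncating a convex loss through two moduli of the truncation function. Smooth truncation preserves the dimension-free rates of convex learning, and hard truncation does not. Our bounds leave logarithmic gaps, and they require a convex base loss, which excludes deep networks. It remains open whether the sample size in Corollary 3(b) can be attained in polynomial time.

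## Appendix A. Properties of Links

Both moduli are non-decreasing, $\omega_1$ is subadditive, and $\omega_2(\delta)\le\omega_1(2\delta)$. We need two further facts.

**Lemma 1.** *(a) If $\Delta\ge\delta>0$, then $\omega_2(\Delta)\le3(\Delta/\delta)^2\omega_2(\delta)$.*

*(b) We have $0\le a_\delta(x)\le\omega_1(2\delta)/\delta$. Moreover, if $e=\langle g(w;z),w-u\rangle$ satisfies $|e|\le\delta$, then*
$$f(w;z)-f(u;z)\le a_\delta(\ell(w;z))\,e+\omega_2(\delta).\tag{6}$$

**Proof.** (a) It suffices to consider an interval $[y,y']$ of length between $2\delta$ and $2\Delta$. Let $\chi$ be the chord of $\phi$ over it. Fix $b>\omega_2(\delta)/\delta^2$, and let $x_*$ maximize
$$\psi(x)=\phi(x)-\chi(x)-b(x-y)(y'-x)$$
on $[y,y']$. Since $\psi$ vanishes at both endpoints, $\psi(x_*)\ge0$.

If both $x_*\pm\delta$ lay in the interval, we would have
$$\psi(x_*)-\tfrac12\big[\psi(x_*-\delta)+\psi(x_*+\delta)\big]\le\omega_2(\delta)-b\delta^2<0,$$
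contradicting maximality. So $x_*$ is within $\delta$ of an endpoint, say $y$; the other case is symmetric. Write $x_*=(1-p)y+p(y+2\delta)$ with $p\le1/2$. Since $\psi-\phi$ is convex,
$$\psi(x_*)\le\omega_2(\delta)+p\,\psi(y+2\delta)\le\omega_2(\delta)+\psi(x_*)/2.$$
Hence $\phi-\chi\le2\omega_2(\delta)+b\Delta^2$ on $[y,y']$. Now let $b$ decrease to $\omega_2(\delta)/\delta^2$.

(b) Let $x_0=(x-\delta)_+$, and let $\underline\phi$ be the convex envelope of $\phi$ on $I=[x_0,x_0+2\delta]$. It is non-decreasing, with values in $[\phi(x_0),\phi(x_0+2\delta)]$. The point $x$ is at least $\delta$ from the right endpoint, so the bounds on $a=a_\delta(x)$ follow by convexity. The definition of $\omega_2$ gives $\underline\phi(x)\ge\phi(x)-\omega_2(\delta)$.

Take $x=\ell(w;z)$ and $y=(x-e)_+\in I$. Convexity and non-negativity of $\ell$ give $\ell(u;z)\ge y$. Therefore
$$f(u;z)\ge\phi(y)\ge\underline\phi(x)+a(y-x)\ge f(w;z)-\omega_2(\delta)-ae.\qquad\blacksquare$$

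## Appendix B. Proof of Theorem 1

Work in units $G=R=1$. With $J,L,E$ as in (3), put
$$\varepsilon_j=4^{J-j}E,\qquad v=L^2+4^JBE,\qquad\Gamma=\sqrt{v\Lambda/n}.$$
Then $\eta_j=1/(n\varepsilon_j)$. Subadditivity and Lemma 1 give $B\le L$ and, for $0\le j\le J$,
$$0\le a_{\delta_j}\le L,\qquad\varepsilon_j\ge\max\Big\{\omega_2(\delta_j),\ \frac L{\sqrt n},\ \frac{4B}{n\delta_j^2}\Big\}.\tag{7}$$

Write $l_0=L\sqrt{\Lambda/n}$ and $b_0=4^JB\Lambda/n$. Then $\Gamma^2=l_0^2+b_0E$ and $E=3\omega_2(\delta_J)+100l_0+10^4b_0$. It follows that
$$l_0\le\Gamma,\qquad100b_0\le\Gamma\le E/50.\tag{8}$$
Since $k\le4^J<4k$, we also have
$$\Gamma\le C\Gamma_k,\qquad E\le C(\omega_2(s_k)+\Gamma_k).\tag{9}$$

For a guide $u$, let $M_j$ be the number of non-zero hints in pass $j$, and define
$$S_j=\sum_{t=1}^n[f_t(u)-f_t(w_t^j)],\qquad Q_j=\sum_{t=1}^n[f_t(u)-f_t(w_t^j)]^2,\qquad\bar S=\max\{0,S_0,\dots,S_J\}.$$
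Thus $S_j$ is the amount by which pass $j$ outperforms the guide. The theorem follows from two lemmas, which are proved afterwards.

**Lemma 2.** *For every sample, every guide and every $j$,*
$$S_j\ge-4n\varepsilon_j,\qquad M_j\le\frac1{\delta_j^2}\Big(8+\frac{4\bar S}{n\varepsilon_j}\Big),\qquad Q_j\le12nv\delta_j^2+5B\bar S.$$

**Lemma 3.** *With probability at least $1-\zeta/2$, for all guides $u$ and all $j$,*
$$\frac1n\sum_{t=1}^nP(w_t^j)\le P_n(u)-\frac{S_j}{n}+\frac{\bar S}{2n}+131(J+1)\Gamma.\tag{10}$$

**Proof of Theorem 1.** The returned pass $j$ maximizes $S_j$. If $S_j\ge0$, then $\bar S=S_j$, and the two middle terms of (10) have a non-positive sum. Otherwise $\bar S=0$, and Lemma 2 gives $-S_j\le-S_J\le4nE$. In both cases the right side of (10) is at most
$$P_n(u)+4E+131(J+1)\Gamma.$$
The result follows from (9). $\blacksquare$

### B.1 Proof of Lemma 2

Drop the index $j$. Let $N$ be the set of rounds with $h_t=0$. Write $a_t=a_\delta(\ell(w_t;z_t))$ and $A=\sum_{t\in N}a_te_t$.

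Projection does not increase the distance to $u$. A round outside $N$ therefore decreases $\|w_t-u\|^2$ by at least $2\delta|e_t|-\delta^2\ge\delta^2$. A round in $N$ increases it by at most $-2\eta a_te_t+\eta^2L^2$. The initial value is at most 1, and $n\eta^2L^2\le1$ by (7). Summing over rounds gives
$$M\delta^2+\frac{2A}{n\varepsilon}\le2.\tag{11}$$

Let $D_t=f_t(w_t)-f_t(u)$, so that $|D_t|\le B$ and $\sum_tD_t=-S$. For $t\in N$, the remainder $c_t=a_te_t+\varepsilon-D_t$ is non-negative by (6) and (7). Hence
$$0\le\sum_{t\in N}c_t\le A+n\varepsilon+S+BM.\tag{12}$$

This bounds $A$ from below. Substituting into (11), and using $2B/(n\varepsilon)\le\delta^2/2$, we obtain
$$M\delta^2\le4+\frac{2S_+}{n\varepsilon}+\frac{M\delta^2}{2}.$$
This proves the bound on $M$. With (7) it also gives $BM\le2n\varepsilon+S_+$.

By (11), $A\le n\varepsilon$. Thus (12) yields
$$0\le\sum_{t\in N}c_t\le4n\varepsilon+S+S_+,$$
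and in particular $S\ge-4n\varepsilon$.

For $t\in N$ we have $|D_t|\le\min\{B,L\delta+\varepsilon+c_t\}$, so $D_t^2\le2L^2\delta^2+2B(\varepsilon+c_t)$. Consequently
$$Q\le2nL^2\delta^2+2B(5n\varepsilon+2S_+)+B^2M\le2nL^2\delta^2+12Bn\varepsilon+5BS_+.$$
The bound on $Q$ follows because $L^2\delta^2+B\varepsilon=v\delta^2$. $\blacksquare$

### B.2 Proof of Lemma 3

Call a sequence $(w_t)$ in $\mathcal W$ predictable if $w_t$ depends only on $z_1,\dots,z_{t-1}$. For two predictable sequences put $X_t=f_t(w_t)-f_t(w_t')$. Let $0<\theta\le1/(2B)$ and $x>0$. With probability at least $1-e^{-x}$,
$$\sum_t[P(w_t)-P(w_t')-X_t]\le\theta\sum_tX_t^2+\frac x\theta.\tag{13}$$
Indeed, $e^{-y-y^2}\le1-y$ for $|y|\le1/2$. So the conditional expectation of $\exp(-\theta X_t-\theta^2X_t^2)$ is at most $\exp(-\theta[P(w_t)-P(w_t')])$. Markov's inequality for the resulting supermartingale gives (13).

For a fixed $h\in\{-1,0,1\}^n$, let $w^{j,h}$ be the sequence obtained by running step 3 of pass $j$ with hints $h$. It does not involve $u$ and is predictable. Let $w^{-1,h}$ be the constant sequence $w_0$, and let $|h|$ be the number of non-zero entries of $h$. Set
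$$\theta_j=\frac{\Lambda}{n\Gamma\delta_j^2}.$$
By (8) and the definition of $\Gamma$,
$$\theta_jB\le\frac{4^{j-J}}{100},\qquad\theta_j\,nv\delta_j^2=n\Gamma,\qquad\frac\Lambda{\theta_j}=n\Gamma\delta_j^2.\tag{14}$$

Apply (13) to every pair $(w^{j,h},w^{j-1,h'})$, with $\theta=\theta_j$ and $x=(|h|+|h'|+1)\Lambda$. Since $J+1\le k$, the total failure probability is at most
$$(J+1)e^{-\Lambda}(1+2e^{-\Lambda})^{2n}\le\zeta/2.$$

On the complementary event, fix any guide $u$ and use the hints that it actually produces. At level $-1$ use $h'=0$, so that $M_{-1}=0$. For $j\ge1$, Lemma 2 gives
$$\sum_tX_t^2\le2Q_j+2Q_{j-1}\le120nv\delta_j^2+20B\bar S.$$
The same final bound holds for $j=0$, because then $\sum_tX_t^2\le nB^2\le nv$. Lemma 2 also gives
$$M_j+M_{j-1}+1\le\frac1{\delta_j^2}\Big(11+\frac{5\bar S}{n\varepsilon_j}\Big).$$
By (14) and (8), the right side of (13) at level $j$ is therefore at most
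$$131n\Gamma+4^{j-J}\Big(\frac15+\frac{5\Gamma}{E}\Big)\bar S\le131n\Gamma+\frac3{10}\,4^{j-J}\bar S.$$

Sum these inequalities over levels $0,\dots,j$. The coefficients of $\bar S$ add up to at most $2/5$. The left sides telescope to
$$\sum_t\big[P(w_t^j)-f_t(w_t^j)+f_t(w_0)\big]=\sum_tP(w_t^j)-nP_n(u)+S_j.$$
This proves (10). $\blacksquare$

## Appendix C. Proof of Corollary 1

Let $w_*$ minimize $P$. By Hoeffding's inequality, with probability at least $1-\zeta$,
$$P_n(u)\le P_n(w_*)\le P(w_*)+B\sqrt{2\Lambda/n}.$$
Conditionally on the first sample, the second sample estimates all $n$ values $P(w_t)$ to within $B\sqrt{2\Lambda/n}$, with probability at least $1-\zeta$. Subadditivity gives $B\le3\sqrt k\,\omega_1(s_k)$, so these errors are $O(\Gamma_k)$. The first claim now follows from Theorem 1.

For (4), take
$$\Lambda=\log(16n^2/\zeta),\qquad k=\max\Big\{1,\Big\lceil GR\sqrt{\beta n/(B\Lambda)}\Big\rceil\Big\}.$$
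If $k>n$ or $\Lambda>n$, the right side of (4) exceeds $B$ and there is nothing to prove. Otherwise, Example 1 and $B\le2GR$ show that each of
$$\omega_2(s_k),\qquad\sqrt{kV_k\Lambda/n},\qquad Bk\Lambda/n$$
is at most $3GR\sqrt{\kappa\Lambda/n}$. $\blacksquare$

## Appendix D. Proof of Theorem 2

Use the notation of Appendix B with $k=d$. Let $\mathcal N\subseteq\mathcal W$ be a $(B/n)$-net of $\mathcal W$ with $|\mathcal N|\le(1+2n/B)^d\le e^{d\Lambda}$. With probability at least $1-\zeta$, the following three events all hold.

- The event of Lemma 3.
- The Hoeffding bound $P_n(w_*)\le P(w_*)+2\Gamma$, where $w_*$ minimizes $P$.
- Inequality (13) for every pair $(\bar u,w^{J,h})$, where $\bar u\in\mathcal N$ is viewed as a constant sequence, $\theta=\theta_J$ and $x=(|h|+d+1)\Lambda$.

The last two events fail with probabilities at most $e^{-\Lambda}$ and $e^{-\Lambda}(1+2e^{-\Lambda})^n$, respectively.

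Let $u$ be any empirical minimizer, and use it as the guide. Then $P_n(u)\le P(w_*)+2\Gamma$. If $\bar S>0$, apply (10) to a level with $S_j=\bar S$. Its left side is at least $P(w_*)$, so in all cases
$$\bar S\le266(J+1)n\Gamma.\tag{15}$$

Choose $\bar u\in\mathcal N$ within $B/n$ of $u$, and put $X_t=f_t(\bar u)-f_t(w_t^J)$. By Lemma 2 and $d\le4^J$,
$$\sum_tX_t^2\le2Q_J+\frac{2B^2}n\le26nv\delta_J^2+10B\bar S,\qquad(M_J+d+1)\delta_J^2\le10+\frac{4\bar S}{nE}.$$
Also $\sum_tX_t=nP_n(\bar u)-nP_n(u)+S_J$. Hence (13) and (14) give
$$P(\bar u)-P_n(\bar u)\le\frac1n\sum_tP(w_t^J)-P_n(u)+\frac{S_J}n+36\Gamma+\frac{\bar S}n.$$
By (10) and (15), the right side is at most $C(J+1)\Gamma$. Replacing $\bar u$ by $u$ changes each of $P$ and $P_n$ by at most $B/n\le\Gamma$. Thus $P(u)\le P(w_*)+C(J+1)\Gamma$, and (9) completes the proof. $\blacksquare$

## Appendix E. Proof of Theorem 3

Let $\rho=\sqrt{k_*V_{k_*}/n}$. Since $\omega_2(s_k)\le B$, we have $k_*\le n$.

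### E.1 Upper bound

We first note that $Bk_*/n\le2\rho$. If the set defining $k_*$ is non-empty, this follows from $Bk_*/n\le\omega_2(s_{k_*})$. Otherwise it follows from $B\le2\omega_1(GR)$.

If $k_*=d$, use ERM and Theorem 2. If $k_*<d$, split the sample in two and use Corollary 1 with $k=k_*+1$. In that case
$$k\le2k_*,\qquad V_k\le V_{k_*},\qquad\omega_2(s_k)<Bk/n\le4\rho.$$
In both cases take $\zeta=1/n$. The excess risk is then at most $C\rho\log^2(4nGR/B)$, except on an event of probability at most $3/n$. That event contributes at most $3B/n\le6\rho$ to the expectation.

### E.2 Lower bound

Take $G=R=1$ and $w_0=0$. Write $k=k_*$ and $s=1/\sqrt k$, and identify $\mathbb R^k$ with a coordinate subspace of $\mathbb R^d$. Since $\phi$ is concave with $\phi(0)=0$, it is subadditive and $\omega_1=\phi$. In this subsection "risk" means $\mathrm E f(w;z)$. We treat the two terms of $V_k$ separately.

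**The first term.** Draw $v$ uniformly from $\{\pm s\}^k$, and let $\tau=\frac14\sqrt{k/n}$. An example is a pair $(i,y)$ with $i$ uniform on $\{1,\dots,k\}$. Given $i$, we have $y=v_i$ with probability $(1+\tau)/2$ and $y=-v_i$ otherwise. The loss is $\ell=|w_i-y|$.

Subadditivity gives $\phi(|w_i-s|)+\phi(|w_i+s|)\ge\phi(2s)$. Hence
$$P(w)-P(v)\ge\frac\tau k\sum_{i=1}^k\phi(|w_i-v_i|).$$
Flipping one coordinate of $v$ changes the law of the sample by Kullback–Leibler divergence at most $3n\tau^2/k=3/16$. By Pinsker's inequality, every learner therefore has $|w_i-v_i|\ge s$ with probability at least $1/3$, for each $i$. Consequently
$$\mathfrak M_\phi(n,d)\ge\frac{\phi(s)}{12}\sqrt{\frac kn}.\tag{16}$$

If the set defining $k_*$ is empty, then $k=1$ and $V_1\le5\phi(1)^2$, so (16) suffices. From now on assume $Bk/n\le\omega_2(s)$.

**The second term.** A non-negative concave function on an interval is at most twice its value at the midpoint. Apply this to $\phi$ minus a chord. It shows that there is $x\ge s$ such that
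$$\Psi(t)=\tfrac12[\phi(x+t)+\phi(x-t)]\qquad\text{satisfies}\qquad\gamma:=\Psi(0)-\Psi(s)\ge\omega_2(s)/4.$$
Put $b=\phi(1/2)$. Then $b\ge B/4$ and $\gamma\le\phi(s)/2\le b$. Define
$$p=\frac\gamma{8b}\le\frac18,\qquad\tau=\min\Big\{1,\sqrt{\frac k{16np}}\Big\}.$$

By Hoeffding's inequality and greedy packing, there is a set $\mathcal V\subseteq\{\pm s\}^k$ with $|\mathcal V|\ge e^{k/8}$ and $\langle v,v'\rangle\le1/2$ for distinct $v,v'\in\mathcal V$. Let $\mathcal K$ be its convex hull, and draw $v_*$ uniformly from $\mathcal V$. An example has one of three types.

1. With probability $1/4$, the loss is $(x\pm w_i)_+$, with a uniform sign and a uniform $i\le k$.
2. With probability $p$, the loss is
$$\ell_A(w)=\max_{v\in A}\big(\langle v,w\rangle-\tfrac12\big)_+,$$
with an empty maximum equal to zero. The set $A$ contains each $v\in\mathcal V$ independently with probability $q_v$. Here $q_{v_*}=(1-\tau)/2$, and $q_v=1/2$ for $v\ne v_*$.
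3. With the remaining probability, the loss is $\operatorname{dist}(w,\mathcal K)$.

All these losses are non-negative, convex and 1-Lipschitz. The risk of $v_*$ is $\Psi(s)/4+pq_{v_*}b$.

Projecting $w$ onto $\mathcal K$ increases a truncated loss of the first two types by at most $\phi(\operatorname{dist}(w,\mathcal K))$. It decreases the third type by exactly that amount, and the third type has probability at least $1/2$. We may therefore assume that the learner outputs $w\in\mathcal K$.

Let $r=1-\|w\|$, and let $\widehat v$ maximize $\langle v,w\rangle$ over $\mathcal V$. Since $w\in\mathcal K$,
$$\langle\widehat v,w\rangle\ge\|w\|^2\ge1-2r.$$
Thus $\phi(\ell_A(w))\ge(1-4r)b$ whenever $\widehat v\in A$, by concavity. The function $\Psi$ is even and concave on $[-s,s]$, so
$$\frac1k\sum_{i=1}^k\Psi(w_i)-\Psi(s)\ge\frac\gamma k\sum_{i=1}^k\Big(1-\frac{|w_i|}s\Big)\ge\gamma r.$$
The risk of $w$ is therefore at least
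$$\frac{\Psi(s)}4+\frac{\gamma r}4+pq_{\widehat v}(1-4r)b\ \ge\ \frac{\Psi(s)}4+pq_{\widehat v}b,$$
where we used $4pq_{\widehat v}b\le\gamma/4$. Its excess risk is at least $(\gamma\tau/16)\mathbf 1\{\widehat v\ne v_*\}$.

It remains to show that $v_*$ cannot be identified. Let $\mathbb Q_v$ be the law of the sample when $v_*=v$. Let $\mathbb Q_0$ be its law when all inclusion probabilities equal $1/2$. Then
$$\mathrm E_{\mathbb Q_0}\big[(d\mathbb Q_v/d\mathbb Q_0)^2\big]=(1+p\tau^2)^n\le e^{k/16}.$$
Two applications of the Cauchy–Schwarz inequality give
$$\Pr(\widehat v=v_*)\le\frac{e^{k/32}}{|\mathcal V|}\sum_{v\in\mathcal V}\sqrt{\mathbb Q_0(\widehat v=v)}\le\frac{e^{k/32}}{\sqrt{|\mathcal V|}}\le e^{-1/32}.$$
Hence
$$\mathfrak M_\phi(n,d)\ge c\gamma\tau=c\min\Big\{\gamma,\sqrt{\frac{\gamma bk}{2n}}\Big\}\ge\frac c6\sqrt{\frac{kB\,\omega_2(s)}n},$$
where the last step uses $Bk/n\le\omega_2(s)$. Together with (16), this proves the lower bound. $\blacksquare$

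### E.3 The term $Bd/n$ is necessary for ERM

This is the argument of Feldman (2016). Let $d\le n$ and construct $\mathcal V$ as above with $k=d$. With probability $d/(16n)$ use the loss $\ell_A$ with all $q_v=1/2$, and otherwise use the zero loss.

With probability at least $1/2$, at most $d/8$ examples are of the first kind. Each $v\in\mathcal V$ then avoids all observed sets $A$ with probability at least $2^{-d/8}\ge1/|\mathcal V|$, independently of the others. So with conditional probability at least $1-1/e$, some $v$ has zero training loss. Its excess risk is $d\,\phi(1/2)/(32n)\ge Bd/(128n)$.

## Appendix F. Proof of Corollary 2

The lower bound is Theorem 3 for $\phi(x)=\min\{x,GR\}$. By Example 3, in this case $k_*\asymp\min\{d,n^{2/3}\}$ and $k_*V_{k_*}\asymp G^2R^2\sqrt{k_*}$.

For the upper bound, let $f=f(\cdot;z)$ be quasi-convex and $G$-Lipschitz. If $w$ minimizes $f$ on $\mathbb R^d$, set $g(w;z)=0$. Otherwise the set $U=\{y:f(y)<f(w)\}$ is open and convex and excludes $w$. Choose $g=g(w;z)$ of norm $G$ with $\langle g,y-w\rangle<0$ on $U$.

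If $f(u)<f(w)-\delta$, then $u+\delta g/G^2\in U$, and so $\langle g,w-u\rangle>\delta$. Hence (6) holds with $a_\delta=0$ and with $\omega_2(\delta)$ replaced by $\delta$.

The upper-bound proofs use only (6), the Lipschitz property, the oscillation bound $B$, and the growth properties of the moduli from Appendix A. All of these hold with $\omega_1(\delta)=\omega_2(\delta)=\delta$ and $B=2GR$. With these values, Appendix E.1 gives the claim. $\blacksquare$

## Appendix G. Proof of Theorem 4

If $n<6K$, then $\lambda\ge G$ for a large enough $C$, and (5) holds for every $\widehat w$ because $P$ is $G$-Lipschitz. So assume $n\ge6K$.

**The estimator.** Split the sample into $K$ groups. Split each group into three parts of size $\lfloor n/(3K)\rfloor$. Define
$$\mathcal R=\Big\{R\big(1+\tfrac1{14K}\big)^{-m}:m=0,\dots,14K^2\Big\},\qquad\varepsilon=C_1G\log(2n)\sqrt{\frac{\kappa K\log(2n/\zeta)}n},$$
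where $C_1$ is a large universal constant. The smallest radius in $\mathcal R$ is at most $\xi$, and $\varepsilon\ge G/\sqrt n$.

Start from $x_0=w_0$. Stage $i=1,\dots,K$ uses group $i$ as follows.

1. For each $r\in\mathcal R$, apply Corollary 1 on $\mathcal W_r=\{w\in\mathcal W:\|w-x_{i-1}\|\le r\}$, using the first two parts. Call the output $y_r$.
2. Estimate $P(y_r)-P(x_{i-1})$ by its empirical value $T_r$ on the third part.
3. Set $x_i=y_r$ for a radius $r$ that minimizes $T_r+12i\varepsilon r$.

Return $\widehat w=x_K$.

**One stage.** The center $x_{i-1}$ is independent of group $i$. Apply (4) and Hoeffding's inequality, with a union bound over the at most $15K^3$ pairs $(i,r)$. With probability at least $1-\zeta$, all pairs satisfy
$$P(y_r)\le\min_{\mathcal W_r}P+\varepsilon r,\qquad|T_r-P(y_r)+P(x_{i-1})|\le\varepsilon r.$$
Work on this event and put $t_i=\|x_i-x_{i-1}\|$. The selection rule gives
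$$P(x_i)+(12i-1)\varepsilon t_i\le\min_{\mathcal W_r}P+(12i+2)\varepsilon r\qquad\text{for all }r\in\mathcal R.$$

If $\|u-x_{i-1}\|\le R$, then $u\in\mathcal W_r$ for some $r\in\mathcal R$ with $r\le(1+\frac1{14K})\|u-x_{i-1}\|+\xi$. Since $12i+2\le14K$,
$$P(x_i)+(12i-1)\varepsilon t_i\le P(u)+(12i+3)\varepsilon\|u-x_{i-1}\|+14K\varepsilon\xi.\tag{17}$$

Inequality (17) also holds when $\|u-x_{i-1}\|>R$. In that case $R<\operatorname{diam}(\mathcal W)$, so the condition on $R$ gives $P(w_0)-\inf P\le\varepsilon R$. Apply (17) at stages $1,\dots,i$, each time with the center of the stage as comparator. Since $14K\xi\le7R$, the left side of (17) is at most
$$P(w_0)+7i\varepsilon R\le P(u)+(7i+1)\varepsilon R.$$
This is less than the right side of (17).

**The steps contract.** Use (17) at stage $i$ with $u=x_{i+1}$, and at stage $i+1$ with $u=x_i$:
$$P(x_i)+(12i-1)\varepsilon t_i\le P(x_{i+1})+(12i+3)\varepsilon(t_i+t_{i+1})+14K\varepsilon\xi,$$
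$$P(x_{i+1})+(12i+11)\varepsilon t_{i+1}\le P(x_i)+14K\varepsilon\xi.$$
Adding them gives $8t_{i+1}\le4t_i+28K\xi$. Since $t_1\le R$, we obtain $t_K\le2\xi+7K\xi\le9K\xi$.

Finally, use (17) at stage $K$ together with $\|u-x_{K-1}\|\le\|u-x_K\|+t_K$. For every $u\in\mathcal W$,
$$P(x_K)\le P(u)+15K\varepsilon\|u-x_K\|+4\varepsilon t_K+14K\varepsilon\xi\le P(u)+50K\varepsilon\big(\|u-x_K\|+\xi\big).$$
This is (5) with $\lambda=50K\varepsilon$. $\blacksquare$

## Appendix H. Proof of Corollary 3

(a) Let $r=\operatorname{dist}(\widehat w,\mathcal W_*)$, and apply (5) to a nearest minimizer. Then
$$\mu r^q\le P(\widehat w)-\min P\le\lambda(r+\xi).$$
Either $r\le\xi$ or $\mu r^{q-1}\le2\lambda$. Both claims follow.

(b) Let $\widetilde w$ minimize $P(u)+\mu\|u-\widehat w\|^2$. A minimizer exists because $P$ is Lipschitz. Put $r=\|\widetilde w-\widehat w\|$. By (5),
$$\mu r^2\le P(\widehat w)-P(\widetilde w)\le\lambda(r+\xi),$$
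so $r\le2\lambda/\mu$. Optimality gives $2\mu(\widehat w-\widetilde w)\in\partial P(\widetilde w)$, and this vector has norm at most $4\lambda$. If $\nabla P$ is $\mu$-Lipschitz, then $\|\nabla P(\widehat w)\|\le4\lambda+\mu r\le6\lambda$. $\blacksquare$

## References

- Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.
- Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365, 2019.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023. arXiv:2206.00846.
- S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.
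- N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50, 2004.
- D. Davis and D. Drusvyatskiy. Graphical convergence of subgradients in nonconvex optimization and learning. arXiv:1810.07590, 2018a.
- D. Davis and D. Drusvyatskiy. Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. arXiv:1802.02988, 2018b.
- I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47, 1974.
- C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016. arXiv:1608.04414.
- D. J. Foster, A. Sekhari, and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*, 2018. arXiv:1810.11059.
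- D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019. arXiv:1902.04686.
- E. Hazan, K. Y. Levy, and S. Shalev-Shwartz. Beyond convexity: Stochastic quasi-convex optimization. *NeurIPS*, 2015.
- P.-L. Loh. Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Annals of Statistics*, 45, 2017.
- S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46, 2018.
- A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161, 2015.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
- Y. Xu, S. Zhu, S. Yang, C. Zhang, R. Jin, and T. Yang. Learning with non-convex truncated losses by SGD. arXiv:1805.07880, 2018.
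- T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2, 2002.
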